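# Sharp Statistical and Low-degree Thresholds for the Joint Sparsity Random Effects Model in the Proportional Gaussian Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In the joint sparsity random effects model, $m$ regression tasks with $n$ samples each share $s$ relevant features out of $d$. The best predictor is ridge regression with the true coefficient covariance, and we determine when this oracle can be matched. We assume a common Gaussian design, Gaussian effects of equal variance, positive noise and known parameters, with $n,m,s$ proportional and $\log d\sim\alpha n$. There are explicit constants $0<\alpha_c<\alpha_s$. Below $\alpha_c$, a polynomial-time procedure based on Ledoit–Péché covariance shrinkage attains the oracle risk, even when $s>n$. Above $\alpha_c$, no estimator of degree at most $\eta s$ in the columns of the design, for some $\eta>0$, improves asymptotically on a predictor that ignores the design. Exhaustive maximization of the marginal likelihood attains the oracle risk up to $\alpha_s$. Above $\alpha_s$, no estimator improves on ignoring the design.

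## 1 Introduction

Balasubramanian, Yu and Zhang [1] proposed to treat joint sparsity as a covariance estimation problem. They fit the covariance of the coefficients by a convex program and then use it in ridge regression. This avoids both the bias of group Lasso and the non-convexity of the marginal likelihood (REML, or type-II maximum likelihood [2]). They show that the oracle ridge risk is reached as the number of tasks grows, under a coherence condition that forces $s\le n$. They leave feature selection open.

Two questions underlie this proposal. How much data is needed to learn the optimal regularizer? And is anything lost by giving up the non-convex likelihood? We answer both, with exact constants, in a Gaussian setting where the numbers of samples, tasks and relevant features are comparable. The sample covariance of the responses is then inconsistent, and the transitions occur at exponentially large $d$. Our negative results for tractable methods concern low-degree estimators, a standard proxy for efficient algorithms.

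**Related work:** For group Lasso, there are oracle inequalities under restricted eigenvalue conditions [3] and a sharp selection threshold with $n>s$ [4]. Limits for arbitrary estimators were studied for a fixed number of tasks in [5] and, by the replica method, in [6]. Covariance information permits selection with $s>n$ [7, 8]. The closest guarantees are those of Fengler et al. [9]. They allow $s\lesssim n^2/\log^2(d/s)$, which in our regime covers only bounded $s$. For designs drawn afresh for each task, the order of the required number of tasks is found in [10].

For one task, an all-or-nothing transition is proved in [11] and a sharp low-degree bound for detection in [12]. We use the estimation framework of [13] with the coordinate degree studied in [14]. The shrinkage formulas are due to Ledoit and Péché [15], and scoring columns by a quadratic form in the sample eigenbasis is classical in array processing. Our formulas for the design-free risk and the total mutual information are versions of known formulas for rotationally invariant matrix denoising [16].

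This paper makes three contributions. First, it computes the information that the responses carry about a *single* relevant column. The posterior of that column is Gaussian to leading order in entropy, and its covariance is the Ledoit–Péché estimator. Second, it shows that this information is the exact low-degree threshold for both prediction and selection, and that a simple algorithm attains it. Third, it finds the exact threshold for unrestricted estimators and shows that it is always strictly larger.

## 2 Joint Sparsity Random Effects Model and Two Benchmarks

We observe $X=(x_1,\dots,x_d)\in\mathbb R^{n\times d}$ and

$$y^{(\ell)}=X\beta^{(\ell)}+\sigma\epsilon^{(\ell)},\qquad \ell=1,\dots,m. \tag{1}$$

**Assumption A.** The entries of $X$ and $\epsilon^{(\ell)}$ are $N(0,1)$. The support $S$ is uniform among subsets of $[d]$ of size $s$. The coefficients $\beta_j^{(\ell)}$ are $N(0,1/s)$ for $j\in S$ and zero otherwise. All these draws are independent. The values $s$ and $\sigma$ are known, and $\sigma>0$ is fixed. As $n\to\infty$,

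$$n/s\to a,\qquad n/m\to b,\qquad (\log d)/n\to\alpha,\qquad a,b,\alpha\in(0,\infty).$$

This assumption holds throughout. Let $\Xi=(\xi_1,\dots,\xi_s)$ list the relevant columns in random order. Stacking the tasks gives

$$Y=M+\sigma E,\qquad M=\Xi B/\sqrt s,$$

where $\Xi,B,E$ are independent standard Gaussian matrices. Put

$$W=\Xi\Xi^\top/s,\qquad \Sigma=W+\sigma^2I,\qquad C=YY^\top/m .$$

Given $\Xi$, the columns of $Y$ are independent $N(0,\Sigma)$. Let $\theta$ be the indicator vector of $S$. The prediction and selection errors are

$$\mathcal R(\hat M)=\frac{\mathbb E\|\hat M-M\|_F^2}{nm},\qquad \mathcal E(\hat\theta)=\frac{\mathbb E\|\hat\theta-\theta\|_2^2}{s}.$$

Selecting nothing gives $\mathcal E=1$.

The first benchmark is the *oracle ridge predictor* $(I-\sigma^2\Sigma^{-1})Y$. It equals $\mathbb E[M\mid X,S,Y]$, so no estimator has smaller risk. The second is the *blind predictor* $\mathbb E[M\mid Y]$, the best rule that ignores $X$.

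**Definition 1.** A statistic has *degree at most $D$* if it lies in the $L^2$-closed span of the bounded measurable functions of $(Y,X_T)$, $|T|\le D$. An estimator has degree at most $D$ if each of its entries does.

Such estimators may use $Y$ arbitrarily, and may add up arbitrary statistics of all $D$-tuples of columns.

## 3 Joint Sparsity via Covariance Shrinkage

We keep the two-step form of [1] and change the first step. Let $g:[0,\infty)\to(0,\infty)$ be continuous and bounded away from $0$ and $\infty$.

- Step 1: Form $\Gamma=g(C)$ and compute
$$Q(x)=\tfrac12x^\top(I-\Gamma^{-1})x-\tfrac12\log\det\Gamma,\qquad \hat S=\{j:\ Q(x_j)>\log d,\ \|x_j\|^2\le2n\}. \tag{2}$$

- Step 2: Run ridge regression with variance $1/s$ on $\hat S$:
$$\hat M=(I-\sigma^2\Sigma_{\hat S}^{-1})Y,\qquad \Sigma_{\hat S}=X_{\hat S}X_{\hat S}^\top/s+\sigma^2I. \tag{3}$$

This takes one eigendecomposition and $O(n^2d)$ operations. The score $Q$ is the log likelihood ratio of $N(0,\Gamma)$ against $N(0,I)$. Hence $\Gamma$ should approximate the covariance of a relevant column given $Y$.

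### 3.1 The Shrinkage Function

Let $\pi_a$ be the Marchenko–Pastur law with mean $1$ and ratio $a$. Let $H$ be its translate by $\sigma^2$, the limiting spectral law of $\Sigma$. We use two published facts.

**(F1)** [17]. For $z\in\mathbb C^+$, the equation

$$z=-\frac1v+b\int\frac{t\,dH(t)}{1+tv} \tag{4}$$

has a unique solution $v(z)\in\mathbb C^+$, which extends continuously to real $z>0$. The spectral law of $C$ converges to a compactly supported law $\mu$. It has density $\operatorname{Im}v(\lambda)/(\pi b)$ on $(0,\infty)$ and mass $(1-1/b)_+$ at zero.

**(F2)** [15]. For $u$ continuous on $(0,\infty)$ and $z\in\mathbb C^+$, almost surely

$$\frac1n\operatorname{tr}\big[(C-z)^{-1}u(\Sigma)\big]\to\Theta_u(z):=-\frac1z\int\frac{u(t)\,dH(t)}{1+tv(z)}. \tag{5}$$

Where the density of $\mu$ is positive, define

$$\gamma(\lambda)=\frac1{\lambda|v(\lambda)|^2}-\sigma^2,\qquad f(\lambda)=-2\operatorname{Re}v(\lambda)-\frac{1-b}{\lambda}. \tag{6}$$

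If $b>1$, define $\gamma(0)$ by $\int\gamma\,d\mu=1$. Lemma 1 shows that $\gamma$ takes values between

$$\gamma_-=\big(1+a/(b\sigma^2)\big)^{-1}\quad\text{and}\quad\gamma_+=(1+\sqrt a)^2 .$$

In Step 1 we take $g$ with values in $[\gamma_-,\gamma_+]$ and close to $\gamma$ in $L^1(\mu)$.

## 4 Theoretical Analysis

The limiting risks of the oracle and blind predictors are (see Lemma 1)

$$\mathcal R_{\rm or}=\sigma^2-\sigma^4\int\frac{dH(t)}t\ <\ \mathcal R_{\rm bl}=\sigma^2-\sigma^4\int\lambda f(\lambda)^2\,d\mu(\lambda).$$

For a law $\nu$ with restriction $\nu_+$ to $(0,\infty)$, put

$$\Phi(\nu)=\frac12\iint\log|\lambda-\lambda'|\,d\nu_+d\nu_++\frac{|1-b|}{2b}\int\log\lambda\,d\nu_+ .$$

The two thresholds are

$$\boxed{\ \alpha_c=-\frac12\int\log\gamma\,d\mu,\qquad \alpha_s=a\Big[\Phi(\mu)-\Phi(\pi_b)-\frac1{2b}\int\log t\,dH(t)\Big].\ }\tag{7}$$

### 4.1 Prediction Error and Support Selection

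**Theorem 4.1 (low-degree threshold).** *Under Assumption A:*

*(i) If $\alpha<\alpha_c$ and $g$ is close enough to $\gamma$, then (2)–(3) satisfy $\mathcal E(1_{\hat S})\to0$ and $\mathcal R(\hat M)\to\mathcal R_{\rm or}$. The selector has degree one. For each $\varepsilon>0$, some predictor of bounded degree has risk at most $\mathcal R_{\rm or}+\varepsilon+o(1)$.*

*(ii) If $\alpha>\alpha_c$, there is $\eta>0$ such that all estimators of degree at most $\eta s$ satisfy*

$$\liminf\mathcal R(\hat M)\ge\mathcal R_{\rm bl},\qquad\liminf\mathcal E(\hat\theta)\ge1. \tag{8}$$

**Theorem 4.2 (statistical threshold).** *Under Assumption A:*

*(i) If $\alpha<\alpha_s$, let $\hat S$ maximize the marginal likelihood over supports of size $s$. Then $\mathcal E(1_{\hat S})\to0$, and the risk of (3) tends to $\mathcal R_{\rm or}$.*

*(ii) If $\alpha>\alpha_s$, then all estimators satisfy (8).*

Both results rest on the following evaluation of mutual information.

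**Theorem 4.3.** *Under Assumption A,*

$$\frac{I(\xi_1;Y)}n\to\alpha_c,\qquad\frac{I(\Xi;Y)}{sn}\to\alpha_s,\qquad\text{and}\qquad0<\alpha_c<\alpha_s<\infty.$$

The best limiting risks are therefore as follows.

| Range | Degree at most $\eta s$ | All estimators |
|---|---|---|
| $\alpha<\alpha_c$ | $\mathcal R_{\rm or}$ | $\mathcal R_{\rm or}$ |
| $\alpha_c<\alpha<\alpha_s$ | $\mathcal R_{\rm bl}$ | $\mathcal R_{\rm or}$ |
| $\alpha>\alpha_s$ | $\mathcal R_{\rm bl}$ | $\mathcal R_{\rm bl}$ |

The middle range is never empty. Also, combining statistics of $\eta s$ columns at a time gives the same threshold as scoring one column at a time. The proofs are in the appendices.

### 4.2 Drawback of Linear Covariance Scores

With normalized columns, the gradients at zero of the group Lasso loss and of the covariance coding loss of [1] rank the features in the same way, by $x_j^\top Cx_j/\|x_j\|^2$. This ranking fails strictly before $\alpha_c$. The result concerns the ranking, not the full convex programs.

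**Proposition 1.** *Under Assumption A, there is $\alpha_{\rm lin}<\alpha_c$ such that for $\alpha>\alpha_{\rm lin}$ the $s$ highest-ranked features include only $o_P(s)$ relevant ones.*

*Proof.* We first show that $1/\gamma$ is not affine. Suppose $(c_0+c_1\lambda)\gamma=1$ holds $\mu$-a.e. Taking Stieltjes transforms gives $\Theta_1=(c_0+c_1z)\Theta_{t-\sigma^2}+c_1$. Put $y=-1/v$ and $G=\int(y-t)^{-1}dH(t)$. The Marchenko–Pastur equation and (4) read

$$y=\sigma^2+\frac1G+\frac1{1-aG},\qquad z=y(1-b+byG).$$

By (5), the assumed relation becomes an identity of rational functions of $G$:

$$G=(c_0+c_1z)\frac G{1-aG}-c_1(1-b+byG).$$

The right side has a triple pole at $G=1/a$ unless $c_1=0$. But $\gamma$ is not constant, by Lemma 1.

Thus $1,\lambda,1/\gamma$ are linearly independent in $L^2(\mu)$. Choose $e$ in their span with $\int e\,d\mu=0$, $\int\lambda e\,d\mu>0$ and $\int e/\gamma\,d\mu>0$. For small $\varepsilon>0$, a close continuous approximation $g$ of $\gamma+\varepsilon e$ satisfies

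$$\frac{\int\lambda g\,d\mu}{\int g\,d\mu}>\kappa:=\int\lambda\gamma\,d\mu,\qquad\alpha_{\rm lin}:=\frac12\int(g-1-\log g)\,d\mu<\alpha_c .$$

By Lemma 1, all but $o_P(s)$ relevant features have score $\kappa+o(1)$. For some $\delta>0$, a draw $x\sim N(0,g(C))$ has score above $\kappa+\delta$ and $Q(x)=n\alpha_{\rm lin}+o(n)$, with probability tending to one. By change of measure, given a typical $Y$, each irrelevant column independently exceeds $\kappa+\delta$ with probability at least $e^{-n\alpha_{\rm lin}-o(n)}$. If $\alpha>\alpha_{\rm lin}$, exponentially many do so. ∎

## 5 Discussion and Future work

In this regime the covariance approach of [1] reaches the low-degree threshold once the sample covariance is shrunk nonlinearly. The non-convex likelihood still reaches strictly further. Theorem 4.1(ii) is unconditional for the class in Definition 1, but it is not a lower bound for all polynomial-time algorithms. The proofs use rotation invariance, equal variances and $\sigma>0$. Non-Gaussian designs, unequal variances and the noiseless case are not covered.

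## A Preliminary lemmas

Let $\phi$ denote a standard Gaussian law and $\|\cdot\|$ the Euclidean or operator norm. Write $\xi=\xi_1$, and let $(\lambda_i,u_i)$ be the eigenpairs of $C$. The variable $K_n=(\|\Xi\|+\|B\|+\|E\|)/\sqrt n$ has bounded $L^p$ norm for $p=O(n)$. This supplies uniform integrability unless another reason is given.

Given $(B,Y)$, the rows of $\Xi$ are independent Gaussians with covariance $(I+BB^\top/(s\sigma^2))^{-1}$. Hence, with $B_1$ the first row of $B$,

$$\xi\mid(B,Y)\ \text{is Gaussian with covariance }wI,\qquad 1\ge w\ge\big(1+\|B_1\|^2/(s\sigma^2)\big)^{-1}. \tag{9}$$

**Lemma 1.**

*(a) If $A=A(Y)$ is symmetric and $\|A\|$ has bounded moments, then $\xi^\top A\xi-\operatorname{tr}(AW)$ has $L^2$ norm $O(\sqrt n)$.*

*(b) Weakly in probability, and for a suitable value of $f(0)$,*

$$\frac1n\sum_i(u_i^\top Wu_i)\delta_{\lambda_i}\to\gamma\mu,\qquad\frac1n\sum_i(u_i^\top\Sigma^{-1}u_i)\delta_{\lambda_i}\to f\mu.$$

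*Moreover $\gamma_-\le\gamma\le\gamma_+$, $0\le f\le\sigma^{-2}$, and $\gamma$ is not constant.*

*(c) The oracle and blind risks tend to $\mathcal R_{\rm or}$ and $\mathcal R_{\rm bl}$, and $\mathcal R_{\rm or}<\mathcal R_{\rm bl}$.*

*(d) For fixed $b$, both $\alpha_c$ and $\mathcal R_{\rm bl}$ are continuous in $(a,\sigma)$.*

*Proof.* (a) The law of $(\Xi,Y)$ is invariant under $\Xi\mapsto\Xi O$ for orthogonal $O$. So we may replace $\xi$ by $\Xi e$, with $e$ an independent uniform unit vector. Given $(\Xi,Y)$, the quadratic form has mean $\operatorname{tr}(AW)$ and variance at most $2\|\Xi^\top A\Xi\|_F^2/s^2\le2n\|A\|^2\|W\|^2$.

(b) From (4) and (5),

$$\Theta_1=\frac{v+(1-b)/z}b,\qquad\Theta_t=-\frac1b-\frac1{bzv},\qquad\Theta_{1/t}=-\frac1z\int\frac{dH}t-v\Theta_1 .$$

The limits of the two measures are dominated by $\gamma_+\mu$ and $\sigma^{-2}\mu$. Stieltjes inversion gives the densities (6).

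Let $P$ be the spectral projector of $C$ on an interval. By (9), $\|P\xi\|^2$ stochastically dominates $w\chi^2_{\operatorname{rank}P}$. With (a), this gives $\gamma\ge\gamma_-$. Finally, $\int\lambda\gamma\,d\mu=\lim\mathbb E\operatorname{tr}(CW)/n=1+a+\sigma^2$, whereas $\int\lambda\,d\mu=1+\sigma^2$. So $\gamma$ is not constant.

(c) The oracle risk is $\sigma^2-\sigma^4\mathbb E\operatorname{tr}\Sigma^{-1}/n$. With $F=\mathbb E[\Sigma^{-1}\mid Y]$, the blind risk is $\sigma^2-\sigma^4\mathbb E\operatorname{tr}(F^2C)/n$.

The log density of $Y$ is a log-Laplace transform in $C$. It is convex and orthogonally invariant, with gradient $-mF/2$. Therefore $F=\sum_if_iu_iu_i^\top$, where $f_i\in[0,\sigma^{-2}]$ is nonincreasing in $\lambda_i$.

Cut $[0,\infty)$ into intervals of length $h$. The first contributes $O(h)$ to $\operatorname{tr}(F^2C)/n$. On the others, monotonicity shows that replacing the $f_i$ by their interval averages costs, in the limit, at most a constant times the largest $\mu$-mass of those intervals. By (b), the averages converge to those of $f$ on each interval of positive mass. Letting $h\to0$ gives $\mathcal R_{\rm bl}$.

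The two risks differ by $\sigma^4\mathbb E\|(\Sigma^{-1}-F)Y\|_F^2/(nm)$. Since $F$ commutes with $C$, a vanishing difference would force $\mathbb E\|\Sigma^{-1}C-C\Sigma^{-1}\|_F^2=o(n)$. This expectation equals $m^{-1}\mathbb E\sum_{i,j}(t_i-t_j)^2/(t_it_j)$, where the $t_i$ are the eigenvalues of $\Sigma$. It is of order $n$.

(d) Fix $\lambda>0$ with $\operatorname{Im}v(\lambda)>0$. The right side of (4) is analytic on $\mathbb C^+$ and depends continuously on $(a,\sigma)$, locally uniformly in $v$. By Hurwitz's theorem, at nearby parameters the equation with $z=\lambda$ has a root near $v(\lambda)$. By the open mapping theorem and uniqueness in (F1), this root is the new boundary value.

Thus the density, $\gamma$ and $f$ converge at every such $\lambda$. The mass at zero is fixed, so Scheffé's lemma gives convergence of $\mu$ in total variation. The normalization gives convergence of $\gamma(0)$, and the bounds in (b) finish the proof. ∎

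For $T\subset[s]$, define

$$\imath_T=\log\frac{p(Y\mid\Xi_T)}{p(Y)},\qquad I_{|T|}=\mathbb E\,\imath_T=I(\Xi_T;Y),\qquad\Delta=\max_T|\imath_T-I_{|T|}|.$$

Thus $e^{\imath_T}$ is the posterior density of $\Xi_T$ with respect to $\phi$.

**Lemma 2.** *We have $I_k\le kI_s/s$, $I_s=O(n^2)$ and $\mathbb E\Delta=O(n^{3/2})$.*

*Proof.* The increments $I_{k+1}-I_k=I(\xi_{k+1};Y,\xi_1,\dots,\xi_k)$ are nondecreasing by exchangeability. This gives the first claim. The Gaussian capacity bound gives $I_s\le\frac{nm}2\log(1+\sigma^{-2})$.

Differentiating the Gaussian likelihood gives

$$\nabla_Y\log p(Y\mid\Xi_T)=-\mathbb E[\Sigma^{-1}\mid\Xi_T,Y]\,Y,\qquad\nabla_{\Xi_T}\imath_T=\mathbb E[N\Xi_T\mid\Xi_T,Y], \tag{10}$$

where $N=\frac ms(\Sigma^{-1}C\Sigma^{-1}-\Sigma^{-1})$ has norm $O(1+\|C\|)$. As a function of $(\Xi,B,E)$, the variable $\imath_T$ therefore has gradient norm $O(n(1+K_n)^5)$.

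The Gaussian inequality $\|U-\mathbb EU\|_{L^p}\le O(\sqrt p)\,\|\,|\nabla U|\,\|_{L^p}$ [18], with $p=s$, gives $\|\imath_T-I_{|T|}\|_{L^s}=O(n^{3/2})$. Taking the maximum over $2^s$ sets costs a factor $2$ in $L^s$. ∎

## B Proof of Theorem 4.3

### B.1 Information about one column

By Lemma 1,

$$\frac{Q(\xi)}n\to\alpha(g):=\frac12\int\Big(\gamma-\frac\gamma g-\log g\Big)d\mu\quad\text{in }L^1, \tag{11}$$

and $\alpha(g)\to\alpha_c$ as $g\to\gamma$. Since $\int e^Qd\phi=1$, the variational formula for relative entropy gives $I_1\ge\mathbb EQ(\xi)$. Hence $\liminf I_1/n\ge\alpha_c$.

For the upper bound, we show that rotating $\xi$ among eigenvectors with nearby eigenvalues barely changes its posterior density. Write $\imath=\imath_{\{1\}}$.

*Step 1: Fisher information.* Regard the noise variance $\tau$ as a parameter, and put $J(\tau)=\mathbb E\|\nabla_Y\imath\|_F^2$. De Bruijn's identity, applied with and without conditioning on $\xi$, gives $I_1'(\tau)=-J(\tau)/2$. So $\int_{\sigma^2/2}^{\sigma^2}J=O(n)$ by Lemma 2.

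Pass to a subsequence attaining $\limsup I_1(\sigma^2)/n$. By Fatou's lemma, almost every $\tau\in(\sigma^2/2,\sigma^2)$ has a further subsequence along which $J(\tau)=O(n)$. Now $I_1(\sigma^2)\le I_1(\tau)$, and $\alpha_c$ is continuous. It therefore suffices to prove the upper bound assuming $J=O(n)$.

*Step 2: blocks.* Fix a small $h>0$. Choose $K=O(1/h)$ with $(Kh)^2$ beyond the support of $\mu$. For $k\le K$, let $P_k$ be the spectral projector of $C$ on

$$A_k=\{\lambda:(k-1)h\le\sqrt\lambda<kh\},$$

and let $n_k$ be its rank. Call $k$ *large* if $n_k\ge h^{3/2}n$. Let $P_0$ project onto the complement of the large blocks. Its rank $n_0$ satisfies $(\mathbb En_0^2)^{1/2}\le(O(\sqrt h)+o(1))n$.

Condition on $Y$. For large $k$, write $P_k\xi=r_ke_k$ with $\|e_k\|=1$. Under $\phi$, the radii $r_k$, the directions $e_k$ and $P_0\xi$ are independent.

The logarithmic Sobolev inequality bounds relative entropy by a constant times relative Fisher information. The constant is $1/2$ for $\phi$ and at most $1/k$ for the uniform law on the unit sphere of $\mathbb R^k$, $k\ge2$, and the inequality tensorizes [19]. Applying it conditionally on the radii gives

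$$I_1\le\mathbb E\,\mathrm{KL}\Big(\mathcal L(r\mid Y)\,\Big\|\bigotimes_{k\text{ large}}\chi_{n_k}\Big)+\mathbb E\sum_{k\text{ large}}\frac{\|\nabla_{e_k}\imath\|^2}{n_k}+\frac12\mathbb E\|P_0\nabla_\xi\imath\|^2. \tag{12}$$

By (10), Jensen's inequality and exchangeability, the last term is at most

$$\mathbb E\|P_0N\Xi\|_F^2/s\le\mathbb E\big[n_0\|N\|^2\|W\|\big]\le(O(\sqrt h)+o(1))n.$$

*Step 3: directions.* Write $Y=\sum_i\varsigma_iu_i\tilde u_i^\top$, with $\varsigma_i=\sqrt{m\lambda_i}$ and $\tilde u_i=0$ when $\lambda_i=0$. Put

$$A_{ij}=u_iu_j^\top-u_ju_i^\top,\qquad\tilde A_{ij}=\tilde u_i\tilde u_j^\top-\tilde u_j\tilde u_i^\top.$$

Direct multiplication gives

$$A_{ij}Y-Y\tilde A_{ij}=(\varsigma_j-\varsigma_i)(u_i\tilde u_j^\top+u_j\tilde u_i^\top).$$

The function $\imath$ is invariant under $(\xi,Y)\mapsto(O\xi,OY\tilde O^\top)$ for orthogonal $O,\tilde O$. Differentiating this invariance yields

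$$\langle\nabla_\xi\imath,A_{ij}\xi\rangle=(\varsigma_i-\varsigma_j)\,\langle\nabla_Y\imath,\ u_i\tilde u_j^\top+u_j\tilde u_i^\top\rangle. \tag{13}$$

The sum of the squared left sides over $i<j$ in block $k$ equals $\|\nabla_{e_k}\imath\|^2$. Within a block, $(\varsigma_i-\varsigma_j)^2\le mh^2$. So the middle term of (12) is at most

$$\frac{2mh^2J}{h^{3/2}n}=O(\sqrt h)\,n .$$

*Step 4: radii.* By (9), given $(B,Y)$ the variables $r_k/\sqrt w$ are independent noncentral chi variables. Their densities are Poisson mixtures of central chi densities, and so are bounded by $1$. The differential entropy of $r$ given $Y$ is therefore at least $\frac K2\mathbb E\log w=-O(K)$.

Put $z_k=r_k^2/n_k$. By Stirling's formula, minus the log density of $\chi_{n_k}$ at $r_k$ is

$$\frac{n_k}2(z_k-1-\log z_k)+\frac12\log z_k+O(1).$$

On large blocks, $z_k$ and $\log z_k$ are bounded in $L^2$, because $r_k^2\le\|\xi\|^2$ and $r_k^2$ stochastically dominates $w\chi^2_{n_k}$.

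If $\mu(A_k)=0$, block $k$ is large with vanishing probability. Otherwise, Lemma 1 shows that $z_k$ converges in probability to the $\mu$-average $\bar\gamma_k$ of $\gamma$ on $A_k$. The first term of (12), divided by $n$, thus has upper limit at most

$$\frac12\sum_k\mu(A_k)(\bar\gamma_k-1-\log\bar\gamma_k)\le\frac12\int(\gamma-1-\log\gamma)\,d\mu=\alpha_c .$$

Letting $h\to0$ proves $I_1/n\to\alpha_c$.

### B.2 Total information

Let $\mathbb P_0$ be the law of $\sigma E$, with density $p_0$. We use the large deviation principle for Wishart spectra [20]. In our normalization, it says that the $\mathbb P_0$-probability that the spectral law of $C$ lies in a weak neighborhood $V$ of $\mu$ is $\exp(-n^2(\mathcal J+o(1)))$, as $n\to\infty$ and then $V$ shrinks. Here

$$\mathcal J=\Phi(\pi_b)-\Phi(\mu)+\frac{\sigma^{-2}+\log\sigma^2}{2b}.$$

The function $\Psi=\log(p/p_0)$ depends only on the ordered eigenvalues $\lambda$ of $C$. Its partial derivatives lie in $[0,m/(2\sigma^2)]$. Let $\lambda^\circ$ be the vector of $n$ equally spaced quantiles of $\mu$. Then

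$$-O(n)\sum_i(\lambda_i^\circ-\lambda_i)_+\le\Psi(\lambda)-\Psi(\lambda^\circ)\le O(n)\sum_i|\lambda_i-\lambda_i^\circ|.$$

Under the model, $\mathbb E\sum_i|\lambda_i-\lambda_i^\circ|=o(n)$. Hence $\mathbb E\Psi=\Psi(\lambda^\circ)+o(n^2)$.

For small $V$, the sum on the left is at most $\varepsilon n$ throughout $V$. So $1\ge\mathbb P(V)\ge e^{\Psi(\lambda^\circ)-O(\varepsilon n^2)}\mathbb P_0(V)$. The part of $V$ where the sum on the right is at most $\varepsilon n$ has probability tending to one. So $1/2\le e^{\Psi(\lambda^\circ)+O(\varepsilon n^2)}\mathbb P_0(V)$. It follows that $\mathbb E\Psi/n^2\to\mathcal J$. Finally,

$$I_s=\frac m2\,\mathbb E\big[\operatorname{tr}(\Sigma/\sigma^2)-n-\log\det(\Sigma/\sigma^2)\big]-\mathbb E\Psi .$$

This gives $I_s/(sn)\to\alpha_s$, which is finite by Lemma 2.

### B.3 The gap

Since $\gamma$ has mean one and is not constant, $\alpha_c>0$ and $\int\gamma^2d\mu=1+3\delta$ for some $\delta>0$. Let $\mathbb Q_Y=N(0,\Gamma)^{\otimes s}$. Then

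$$I_s-s\,\mathbb EQ(\xi)=\mathbb E\,\mathrm{KL}\big(\mathcal L(\Xi\mid Y)\,\|\,\mathbb Q_Y\big). \tag{14}$$

Consider $U=n^{-1}\operatorname{tr}\min(W,2\gamma_+^2)^2$, with the minimum applied to eigenvalues. Under the model, $U\to1+a$. Under $\mathbb Q_Y$, its mean tends in probability to $\int g^2d\mu+a(\int g\,d\mu)^2$. This exceeds $1+a+2\delta$ when $g$ is close to $\gamma$.

Under $\mathbb Q_Y$, the statistic $U$ is an $O(1/n)$-Lipschitz function of standard Gaussians. So for typical $Y$, $\mathbb Q_Y(U\le1+a+\delta)\le e^{-cn^2}$, with $c>0$ independent of $g$. By data processing, (14) is at least $(c-o(1))n^2$. Letting $g\to\gamma$ gives $\alpha_s\ge\alpha_c+ac$. ∎

## C Proof of Theorem 4.1

### C.1 The algorithm

Irrelevant columns are independent of $Y$, and $\int e^Qd\phi=1$. By Markov's inequality, $|\hat S\setminus S|$ is binomial given $Y$, with mean at most $1$. If $\alpha(g)>\alpha$, then (11) gives $\mathbb E|S\setminus\hat S|=o(s)$.

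The matrix $\sigma^2(\Sigma_{\hat S}^{-1}-\Sigma^{-1})$ has norm at most $1$ and rank at most $|\hat S\triangle S|$. Hence (3) is within expected squared distance $o(n^2)$ of the oracle predictor.

For bounded degree, replace $\Sigma_{\hat S}^{-1}$ by $q(\Sigma_{\hat S})$, where $q$ is a polynomial uniformly close to $1/t$ on $[\sigma^2,\sigma^2+\gamma_++1]$. The entries of $\Sigma_{\hat S}$ have degree one. Its norm is at most $\|\Sigma\|+2(n/s)|\hat S\setminus S|$, which has bounded moments. Also, $q(\Sigma_{\hat S})-q(\Sigma)$ has rank $O(|\hat S\triangle S|)$. The same argument therefore applies, which proves (i).

### C.2 Two lemmas for the lower bound

Write $\operatorname{mmse}(M\mid Z)=\mathbb E\|M-\mathbb E[M\mid Z]\|_F^2$. Let $Y'=\sqrt t\,M+E'$, with $E'$ fresh standard Gaussian noise. The pair $(Y,Y')$ has a sufficient statistic $Y_\tau$ that follows the model with noise variance $\tau=(\sigma^{-2}+t)^{-1}$.

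**Lemma 3.** *Let $Z$ include $Y$, with $(Z,M)$ independent of $E'$. If $I(Z;Y'\mid Y)=o(n^2)$ for every small fixed $t>0$, then $\operatorname{mmse}(M\mid Z)\ge(\mathcal R_{\rm bl}-o(1))nm$.*

*Proof.* In a Gaussian channel, the derivative of mutual information in $t$ is half the minimum mean squared error, which is nonincreasing in $t$ [21]. Hence

$$\tfrac t2\operatorname{mmse}(M\mid Y_\tau)\le I(M;Y'\mid Y)\le I(Z;Y'\mid Y)+I(M;Y'\mid Z)\le o(n^2)+\tfrac t2\operatorname{mmse}(M\mid Z).$$

Apply Lemma 1(c) at $\tau$. Then let $t\to0$, using Lemma 1(d). ∎

**Lemma 4.** *Let vectors $\xi_1,\dots,\xi_s$ and a square-integrable scalar $\zeta$ have any joint law in which every $k\le D$ of the vectors have density at most $L^k$ with respect to $\phi$, where $L,D\ge1$. Place the vectors in $s$ of $d$ slots by an independent uniform injection, and fill the other slots with independent draws from $\phi$. If $\varepsilon=Ds^2L/d$ is small, then every bounded $R$ of degree at most $D$ in the slots satisfies*

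$$\mathbb E(R-\zeta)^2\ge(1-O(\varepsilon))\operatorname{Var}\zeta,\qquad\mathbb E(R-\theta_j)^2\ge(1-O(\varepsilon))\,s/d .$$

*Proof.* Let $S$ be the set of slots holding the vectors, $\theta$ its indicator, and $p=s/d$. Write $R=\sum_{|T|\le D}R_T$ for the Hoeffding decomposition under $\phi^{\otimes d}$. Norms in this proof are those of $L^2(\phi^{\otimes d})$.

*Second moment.* Given $S$ and the vectors placed there, the Hoeffding component of $R$ on $T\subset S^c$ is $\sum_{U\subset S}R_{T\cup U}$. Its average conditional on $T\cap S=\emptyset$ has the form $R_T+e_T$, where

$$\|e_T\|\le\sum_{U\ne\emptyset,\ U\cap T=\emptyset}(2p\sqrt L)^{|U|}\|R_{T\cup U}\| .$$

Cauchy–Schwarz with weights $D^{|U|}$ gives

$$\sum_T\|e_T\|^2\le\big((1+4p^2LD)^d-1\big)\sum_V(1+1/D)^{|V|}\|R_V\|^2=O(\varepsilon)\|R\|^2 .$$

Since $\mathbb P(T\cap S=\emptyset)\ge1-\varepsilon$, Jensen's inequality yields

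$$\mathbb ER^2\ge(1-\varepsilon)\sum_T\|R_T+e_T\|^2\ge\tfrac12\|R\|^2. \tag{15}$$

Applied to $R-\mathbb ER$, this gives $\operatorname{Var}R\ge\frac12\|R-R_\emptyset\|^2$.

*Correlations.* The term $R_T$ integrates to zero unless $T\subset S$. Therefore

$$|\operatorname{Cov}(R,\zeta)|\le\sqrt{\operatorname{Var}\zeta}\sum_{T\ne\emptyset}(p\sqrt L)^{|T|}\|R_T\|\le O(\sqrt\varepsilon)\sqrt{\operatorname{Var}\zeta\,\operatorname{Var}R}.$$

Similarly,

$$|\mathbb E[R\theta_j]|\le p\sum_Tp^{|T\setminus\{j\}|}L^{|T|/2}\|R_T\|\le p\sqrt{(1+L)e^{\varepsilon}}\,\|R\|\le O(\sqrt\varepsilon)\sqrt{p\,\mathbb ER^2}.$$

Both claims follow by expanding the squares. ∎

### C.3 The lower bound

Choose $\alpha_c<\alpha_1<\alpha_2<\alpha$, and put $L=e^{n\alpha_2}$.

Revealing $\lfloor2\eta s\rfloor$ relevant columns together with their coefficients can only increase the information about another column. Subtract the revealed terms and rescale. What remains is the model with $s-\lfloor2\eta s\rfloor$ features and noise variance at least $\sigma^2$. By Theorem 4.3, Lemma 1(d) and the chain rule, for small $\eta$ and large $n$,

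$$I_k\le kn\alpha_1\qquad\text{for all }k\le2\eta s.$$

Put $k_0=\lceil n^{3/4}\rceil$. By Lemma 2, the event

$$\mathcal G=\{e^{\imath_T}\le e^{-n}L^{|T|}\ \text{whenever }k_0\le|T|\le2\eta s\}$$

has probability tending to one.

To handle smaller sets, we reveal a few columns, adapting the decomposition into blockwise dense sources of [22]. Fix $Y$. Let $\nu$ be the posterior of $\Xi$ restricted to $\mathcal G$, and let $\nu_T$ be the density of its $T$-marginal with respect to $\phi$. Then

$$\nu_T\le e^{-n}L^{|T|} \tag{16}$$

for $k_0\le|T|\le2\eta s$.

Go through the sets with $|T|<k_0$ in order of decreasing size. At the turn of $T$, remove from the current $\nu$ the part on which $\nu_T(\Xi_T)$ violates (16), and set $T^*=T$ there. From then on, (16) holds for $T$. After the turn of $\emptyset$, mass at most $e^{-n}$ remains. On this remainder and on $\mathcal G^c$, declare failure. Failure has probability $o(1)$.

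Let $Z$ consist of $Y$ together with either the failure symbol, or $T^*$, $\Xi_{T^*}$ and the positions of those columns in $X$. Suppose $T^*=T$, and let $U$ be nonempty and disjoint from $T$, with $|U|\le\eta s$. Given $Z$, the density of $\Xi_U$ is $\nu_{T\cup U}/\nu_T$, evaluated at the turn of $T$. The numerator obeys (16) and the denominator violates it. So the density is at most $L^{|U|}$.

Outside failure, Lemma 4 thus applies conditionally on $Z$ to the unrevealed columns, with $D=\lfloor\eta s\rfloor$ and $\varepsilon=O(s^3L/d)\to0$. Summing over the slots gives $\mathcal E(\hat\theta)\ge1-o(1)$. Summing over the entries $\zeta$ of $M$ gives

$$\mathbb E\|\hat M-M\|_F^2\ge(1-o(1))\operatorname{mmse}(M\mid Z)-\mathbb E\big[\|M\|_F^2;\ \text{failure}\big],$$

where the last term is $o(n^2)$. These bounds pass to $L^2$ limits.

It remains to check the hypothesis of Lemma 3. A superscript $\tau$ refers to $Y_\tau$. Given $(Y,Y')$, the density of $(T^*,\Xi_{T^*})$ with respect to counting measure times $\phi$ is at most $\exp(\imath^\tau_{T^*})$. The positions carry no further information. Comparing with the uniform law on the at most $2^s+1$ outcomes of $T^*$, and using Lemma 2,

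$$I(Z;Y'\mid Y)\le\log(2^s+1)+I^\tau_{k_0}+\mathbb E\Delta^\tau=o(n^2).$$

This proves (8). ∎

## D Proof of Theorem 4.2

Identify subsets of $S$ with subsets of $[s]$. For a candidate support $S'$ of size $s$, put $\Lambda_{S'}=p(Y\mid\Xi=X_{S'})/p(Y)$. Integrating out the irrelevant columns gives

$$\mathbb E[\Lambda_{S'}\mid S,X_S,Y]=\exp(\imath_{S'\cap S}). \tag{17}$$

(i) At most $2^sd^k$ candidates have $|S'\setminus S|=k$. By (17), Markov's inequality and Lemma 2, each has $\Lambda_{S'}\ge\Lambda_S$ with conditional probability at most

$$\exp(2\Delta-I_s+I_{s-k})\le\exp(2\Delta-kI_s/s).$$

Here $I_s/s-\log d\sim(\alpha_s-\alpha)n$ and $\Delta=O_P(n^{3/2})$. For each $\delta>0$, a union bound excludes all $k\ge\delta s$. Hence $\mathbb E|\hat S\triangle S|=o(s)$, and the risk statement follows as in C.1.

(ii) Let $\Lambda=p(Y\mid X)/p(Y)$, the average of $\Lambda_{S'}$ over all candidates. Let $\Lambda^{(\delta)}$ be the contribution of those with $|S'\cap S|\ge\delta s$. A uniform candidate contains a given set $T$ with probability at most $(s/d)^{|T|}$. For some $c>0$, all large $n$ and all $\delta\ge0$, (17) and Lemma 2 give

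$$\mathbb E[\Lambda^{(\delta)}\mid S,X_S,Y]\le\sum_{|T|\ge\delta s}(s/d)^{|T|}e^{\imath_T}\le2^se^{\Delta-c\delta sn}. \tag{18}$$

Since $\Lambda$ is a likelihood ratio, $\mathbb P(\Lambda\le e^{-n})\le e^{-n}$. So $\Lambda^{(\delta)}/\Lambda\to0$ in probability for each $\delta>0$. A posterior draw $S'$ therefore satisfies

$$\mathbb E\big\|\mathbb E[\theta\mid X,Y]\big\|^2=\mathbb E|S\cap S'|=o(s),$$

which is the selection bound in (8).

With $\delta=0$, Jensen's inequality and (18) give $I(X;Y)=\mathbb E\log\Lambda=O(n^{3/2})$. De Bruijn's identity gives $|dI_s/d\tau|\le nm/(2\tau)$. So $\alpha_s$ is continuous in the noise variance, and the same bound on $I(X;Y_\tau)$ holds for small $t$. Thus $I(X;Y'\mid Y)\le I(X;Y_\tau)=o(n^2)$. Lemma 3 with $Z=(X,Y)$ gives the prediction bound. ∎
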